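\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\go}{\mathrm{go}}
\newcommand{\stay}{\mathrm{stay}}

\begin{document}

\title[The simulation cost of Bayesian learning]{The simulation cost of Bayesian learning for the stochastic shortest path problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal action-value function $Q^*$ of a stochastic shortest path (SSP) problem can be learnt by placing Bellman's optimality equations in a Gaussian likelihood. This likelihood contains an expectation over the next state, and Ho, Singh and Guo (2026) leave open what happens when it has to be estimated. We determine, up to logarithmic factors, how many simulated transitions one posterior draw requires in the worst case. With $d$ state-action pairs, prior standard deviation $\sigma$ and likelihood tolerance $\epsilon$, the answer is $d^3\sigma^2/\epsilon^2$. Substituting empirical transition frequencies attains this rate. No adaptive, debiased or pseudo-marginal method improves on it by more than logarithmic factors, even if only one action is to be sampled. When improper policies exist, the lower bound holds for problems whose costs are $1$ or $2$ and whose optimal costs are at most $4$, where nearly linearly many transitions suffice to estimate $Q^*$. We also find the rate for every bound on the horizon and on $Q^*$. It shows that discounting removes the divergence as the prior widens, but not the cubic growth in $d$.
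\end{abstract}

\maketitle

\section{Introduction}

A decision maker in an unfamiliar environment must choose actions that earn rewards and also reveal information. Thompson sampling does both by acting on a draw from a posterior distribution \citep{thompson,strens}. Its appeal is that it can use few interactions. This advantage is real only if the posterior itself can be accessed with few interactions.

\citet{ho}, continuing \citet{guo}, construct a posterior for the optimal action-value function $Q^*$ of a stochastic shortest path (SSP) problem. They combine a Gaussian prior of standard deviation $\sigma$ with a likelihood that enforces the Bellman optimality equations (BOEs) up to a tolerance $\epsilon$. Each equation contains an expectation under the true transition law. They take this expectation as available, propose Monte Carlo estimation when it is not, and list the consequences of inexact evaluation as an open matter.

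One might expect these consequences to be mild. The number of simulated transitions needed to solve the decision problem is nearly linear in the number $d$ of state-action pairs \citep{azar,chen}, and the tolerance ought to hide Monte Carlo errors much smaller than $\epsilon$. We show that the cost of a posterior draw is instead cubic in $d$. There are two parts to this statement.

\textbf{Sufficiency.} Suppose $\|Q^*\|_\infty\le B\le\sigma$ and every state-action pair has been observed. Let $H\le\infty$ bound the expected time to the goal under all policies. We show that, up to logarithmic factors,
\begin{equation}\label{eq:rate}
 d^2\,\frac{B^2}{\epsilon^2}+d^3\min\Big\{H,\frac{\sigma}{\epsilon}\Big\}^2
\end{equation}
simulated transitions make the posterior of the empirical model accurate in total variation. With $H=\infty$, the bound holds for any data set.

\textbf{Necessity.} Our main result is that every sampler needs a constant fraction of the quantity in Equation \ref{eq:rate}. The sampler may query adaptively, may use unlimited computation, and has to return only one action. Two problems witness the bound. They have the same unique optimal action at a given state and nearly identical transitions, yet their posteriors make opposite recommendations. A second construction uses the unidentifiability that \citet{ho} found for improper policies. It gives the lower bound $d^3\sigma^2/(\epsilon^2\log^2d)$, up to a constant, for problems in which every proper policy finishes within four expected steps.

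To our knowledge, no lower bound on the simulation cost of this posterior was known, nor any upper bound polynomial in $d$.

Section \ref{sec:prelim} recalls the SSP problem. Section \ref{sec:model} defines the posterior and the simulation model, and reviews related works. The results are stated in Section \ref{sec:theory}, and their limitations are discussed in Section \ref{sec:conclude}. All proofs are in the appendix.

\subsection{Notations}
We write $|\cdot|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, supremum and Frobenius norms, and $x_+=\max\{x,0\}$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. The point mass at $s$ is $\delta_s$, the mean of $V$ under a law $\nu$ is $\nu V$, and $\E[W;A]=\E[W\mathbf 1_A]$. Total variation distance and relative entropy are $\mathrm{TV}$ and $\mathrm{KL}$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

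\section{Preliminaries}\label{sec:prelim}

An SSP problem $\M$ has finitely many states and actions, transition laws $p^S(\cdot|s,a)$ and rewards $r_{s,a}$, which we take to be deterministic. It has an absorbing goal state $s^g$ with zero reward. A \emph{pair} is an admissible $(s,a)$ with $s\ne s^g$, and $d$ is the number of pairs. Policies are deterministic and stationary. A policy is \emph{proper} if it reaches $s^g$ almost surely from every state, and \emph{improper} otherwise. The following is assumed throughout.

\begin{assumption}\label{ass}
Some policy is proper, and each improper policy has expected total reward $-\infty$ from some state.
\end{assumption}

For $\theta\in\mathbb R^d$ indexed by the pairs, let $V_\theta(s)=\max_a\theta_{s,a}$ and $V_\theta(s^g)=0$. An action attaining the maximum is \emph{greedy}. Let $P$ be the matrix of transition probabilities from pairs to non-goal states. Under Assumption \ref{ass}, $Q^*$ is the unique solution of the BOEs $\theta=r+PV_\theta$ (\citealp{bertsekas}; \citealp[Corollary 1]{ho}).

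The \emph{horizon} $H(\M)$ is the largest expected number of steps to the goal, over all initial pairs and all policies followed afterwards. It is infinite if an improper policy exists. A problem with discount factor $\gamma$ is an SSP problem in which every pair leads to the goal with probability at least $1-\gamma$, so its horizon is at most $1/(1-\gamma)$.

\section{Bayesian modelling with simulated transitions}\label{sec:model}

A data set $\mathcal D$ is a set of pairs whose rewards have been observed. It is \emph{complete} if it contains every pair. The relaxed posterior of \citet{ho}, with their tabular parametrisation, Gaussian prior and Gaussian kernel, is
\begin{equation}\label{eq:post}
\hat p_\epsilon(\theta|\mathcal D)\propto\exp\Bigg(-\frac{|\theta|^2}{2\sigma^2}-\frac1{2\epsilon^2}\sum_{(s,a)\in\mathcal D}\big(\theta-PV_\theta-r\big)_{s,a}^2\Bigg).
\end{equation}
We call the entries of $\theta-PV_\theta-r$ the \emph{residuals}, and put $\kappa=\sigma/\epsilon$. Dividing $\theta$ and $r$ by $\epsilon$ reduces any question about Equation \ref{eq:post} to the case $\epsilon=1$, $\sigma=\kappa$. We refer to this as \emph{unit tolerance}.

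\subsection{Posterior sampling with a simulator}
Suppose that $P$ is unknown. A \emph{call} to the simulator at $(s,a)$ returns an independent draw from $p^S(\cdot|s,a)$. The simplest method makes $m$ calls at each pair of $\mathcal D$ and replaces $P$ in Equation \ref{eq:post} by the matrix $\widehat P$ of empirical frequencies. This gives the \emph{plug-in posterior} $\hat p_{\epsilon,m}$. Our lower bounds apply to a much wider class of methods, which are given a much easier task.

\begin{definition}\label{def:sampler}
A \emph{sampler} is a randomised procedure that is given the states, actions, rewards, $\mathcal D$, $\sigma$, $\epsilon$ and a state $s_0$. It makes adaptively chosen calls, halts almost surely, and returns an action at $s_0$. Its \emph{cost} on $\M$ is the expected number of calls. It is \emph{accurate} on $\M$ if the law of its output is within total variation $1/4$ of the law of the greedy action at $s_0$ for $\theta\sim\hat p_\epsilon(\cdot|\mathcal D)$.
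\end{definition}

The law of the output includes the randomness of the simulator. A sampler is therefore free to use Monte Carlo error as a source of posterior randomness.

\subsection{Related works}
The expectation inside a squared Bellman residual has long been known to cause difficulty, under the name of the double-sampling problem \citep{baird}. \citet{guo} and \citet{ho} discuss it for Equation \ref{eq:post}. One possible response is to use unbiased likelihood estimates within a pseudo-marginal algorithm \citep{andrieu}, and \citet{frazier} study both the error of estimated losses in Gibbs posteriors and its removal. Any such method that accesses $P$ through the simulator falls under Definition \ref{def:sampler}.

The closest results to our upper bound are the stability theorems of \citet{stuart} and \citet{lie}. The latter treat random approximations of a forward model, of which $\widehat P$ is an instance. We use the same comparison of unnormalised densities. Their constants involve negative powers of the normalising constant, which can be exponentially large in $d$ here. We avoid this by localising to the region where the posterior has its mass.

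Lower bounds for sampling with noisy gradient oracles are proved by \citet{chatterji} and \citet{ou}. They concern log-concave targets and an oracle chosen by an adversary. Our oracle is dictated by the decision problem, and the difficulty comes from multimodality. The simulator complexity of solving the decision problem is given by \citet{azar} under discounting and by \citet{chen} for SSP problems. Both rates are linear in the size of the state-action space, up to logarithms.

Two ingredients of our lower bounds are borrowed. The change-of-measure argument is that of best-arm identification \citep{mannor,kaufmann}. The selection of one of two symmetric phases by a very weak field is familiar from the Curie--Weiss model \citep{ellis}. Our contribution is to show that the BOEs produce such phases, and that the resulting sensitivity is essentially the largest possible.

\section{Theoretical results}\label{sec:theory}

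We first bound the error of the plug-in posterior (Theorem \ref{thm:upper}). We then describe a preference for self-loops that is built into the likelihood (Lemma \ref{lem:switch}), and use it to obtain a matching lower bound (Theorem \ref{thm:lower}). Finally, we show that improper policies make even short problems this expensive (Theorem \ref{thm:improper}).

\subsection{Accuracy of the plug-in posterior}

\begin{theorem}\label{thm:upper}
Suppose $\epsilon\le\sigma$, $\|Q^*\|_\infty\le B\le\sigma$ and $H(\M)\le H\le\infty$. Let $\Lambda=\min\{H,\kappa\}$ if $\mathcal D$ is complete, and $\Lambda=\kappa$ otherwise. For $\delta\in(0,1)$, put $\ell=d(1+\log\Lambda)+\log(1/\delta)$. If
\[
m\ge \frac{C\ell}{\delta^2}\Big(\frac{B^2}{\epsilon^2}+\ell\Lambda^2\Big),
\]
then $\E\,\mathrm{TV}(\hat p_{\epsilon,m},\hat p_\epsilon)\le\delta$.
\end{theorem}
\begin{proof}
See Appendix \ref{apd:upper}.
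\end{proof}

The condition $B\le\sigma$ says that the prior covers the scale of $Q^*$. The empirical model is not required to satisfy Assumption \ref{ass}.

\subsection{A matching lower bound}

The proof of Theorem \ref{thm:upper} allows for posterior values of order $\epsilon\Lambda\sqrt d$, which can greatly exceed both $B$ and $\sigma$. Such values do occur. They are produced by many copies of the following state.

\begin{example}\label{ex:switch}
A \emph{switch} is a state with two actions. The action \emph{go} has reward $r_\go$ and next-state law $\nu_\go$. The action \emph{stay} has reward $r_\stay$. It remains at the switch with probability $1/2$, and otherwise draws the next state from $\nu_\stay$. Apart from this self-loop, no transition leads to a switch.
\end{example}

Work at unit tolerance, and put $\alpha=2r_\stay+\nu_\stay V_\theta$ and $\beta=r_\go+\nu_\go V_\theta$. Integrating the two coordinates of a switch out of Equation \ref{eq:post} leaves, up to a constant, the factor
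\begin{equation}\label{eq:F}
F(\alpha,\beta)=\iint\varphi\Big(a-\frac{\max\{a,b\}+\alpha}2\Big)\varphi(b-\beta)\,e^{-(a^2+b^2)/(2\kappa^2)}\dd a\dd b .
\end{equation}
Define
\[
f(t)=1+\Phi(t/\sqrt5),\qquad \psi=f'/f.
\]
Then $1<f<2$ and $f(0)=3/2$. The function $\psi$ is Lipschitz, takes values in $(0,1/5)$, is strictly decreasing on $[0,\infty)$, and exceeds $1/10$ on $[0,1/10]$.

\begin{lemma}\label{lem:switch}
Let $t=\alpha-\beta$ and $\omega=(1+\alpha^2+\beta^2)/\kappa^2$. Then:
\begin{enumerate}
\item[(a)] $f(t)e^{-C\omega}\le F(\alpha,\beta)\le f(t)$;
\item[(b)] if $\omega\le1$, then $|\partial_\alpha\log F(\alpha,\beta)-\psi(t)|\le C\omega$;
\item[(c)] $F(\alpha,\beta)\le f(t)\big(e^{-\beta^2/(8\kappa^2)}+4e^{-\beta^2/8}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{apd:tools}.
\end{proof}

Thus a switch weighs about twice as much when staying is clearly better as when going is. This factor is the reciprocal Jacobian of the residual map, which also appears in the manifold density of \citet[Theorem 2]{ho}. If $k$ switches share the same $t$, they favour positive $t$ by a factor exponential in $k$. This is enough to pay for a deviation of order $\sqrt k$ standard deviations elsewhere in the model.

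Let $\mathfrak M(d,B,H)$ be the class of SSP problems with at most $d$ pairs, $\|Q^*\|_\infty\le B$, $H(\M)\le H$ and complete data.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $d,H,\kappa\ge C$, where $H=\infty$ is allowed, let $\epsilon\le B\le\sigma$, and put $\Lambda=\min\{H,\kappa\}$. There are $\M_+,\M_-\in\mathfrak M(d,B,H)$, differing only in their transition laws, and a state $s_0$ such that:
\begin{enumerate}
\item[(i)] Each state has at most two actions. Each pair has at most seven successors and leads to the goal with probability at least $1/\Lambda$.
\item[(ii)] The same action is optimal at $s_0$ in both problems, by a margin of at least $\min\{B,\epsilon\Lambda\}/C$. Its posterior probability of being greedy is at least $0.9$ in $\M_-$ and at most $0.1$ in $\M_+$.
\item[(iii)] A sampler that is accurate on both problems has, on each of them, cost at least
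\[
\frac1C\Big(d^2\frac{B^2}{\epsilon^2}+d^3\Lambda^2\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{apd:lower}.
\end{proof}

The cubic term arises as follows. The switches drive two states of true value zero to posterior values of order $\pm\epsilon\Lambda\sqrt d$, and either state can be the positive one. Changing a transition probability by $\lambda$ at every switch changes the log odds of these two modes by about $d\lambda\Lambda\sqrt d$. Hence $\lambda\approx d^{-3/2}/\Lambda$ decides between them, and detecting such a change takes about $\lambda^{-2}$ calls.

Theorem \ref{thm:upper} with $\delta=1/4$ and Theorem \ref{thm:lower} together give the minimax rate.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm:lower}, let $N^*$ be the infimum of the worst-case cost over samplers that are accurate on all of $\mathfrak M(d,B,H)$. Then
\[
\frac1C\Big(d^2\frac{B^2}{\epsilon^2}+d^3\Lambda^2\Big)\le N^*\le C\Big(d^2\frac{B^2}{\epsilon^2}\log\Lambda+d^3\Lambda^2\log^2\Lambda\Big).
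\]
\end{corollary}

\begin{remark}
By Theorem \ref{thm:lower}(i), the same bounds hold for $\gamma$-discounted problems, with $H=1/(1-\gamma)$. \citet{ho} suggest discounting as a remedy for unidentifiability. It does keep $N^*$ bounded as $\sigma\to\infty$. However, with the other parameters fixed, $N^*$ is still of order exactly $d^3$.
\end{remark}

\subsection{Short problems with improper policies}

The problems of Theorem \ref{thm:lower} contain states that take a long time to reach the goal. This is unnecessary when improper policies exist. The likelihood is then constant along half-lines \citep[Lemma 1]{ho}, along which only the prior restrains the values.

\begin{theorem}\label{thm:improper}
There is an absolute constant $C$ with the following property. Let $\epsilon\le1$, $\sigma\ge C$ and $d\ge C/\epsilon^2$. There is a finite family of problems in $\mathfrak M(d,4,\infty)$, differing only in their transition laws, and a state $s_0$ such that:
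\begin{enumerate}
\item[(i)] Each pair has reward $-1$ or $-2$ and at most three successors. Every proper policy reaches the goal within four expected steps from every state.
\item[(ii)] A sampler that is accurate on the whole family has, on some member, cost at least
\[
\frac{d^3\sigma^2}{C\epsilon^2\log^2d}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{apd:improper}.
\end{proof}

This also matches Theorem \ref{thm:upper} up to logarithms. By comparison, Hoeffding's inequality shows that $O(d\epsilon^{-2}\log d)$ calls estimate all transition probabilities of these problems, and with them $Q^*$, to within $O(\epsilon)$. The cost of solving the problem does not involve $\sigma$, whereas the cost of one posterior action diverges as the prior becomes flat.

\section{Discussion and conclusion}\label{sec:conclude}

We have found the worst-case price of replacing the transition expectations in the posterior of \citet{ho} by simulation. It is cubic in the number of state-action pairs, and the plug-in method already pays essentially the lowest possible price. Better Monte Carlo algorithms therefore cannot make this posterior as cheap to sample as the decision problem is to solve. That would require a different prior or likelihood, or further assumptions on the problem.

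Our lower bounds are worst-case statements. They use problems in which several posterior modes have nearly equal mass, and the constants are large, so they make no prediction about small benchmarks. They concern faithful sampling rather than regret, and an inaccurate sampler might still explore well. It would be interesting to know the cost when the rewards are randomly perturbed, since this should break the balance between the modes. The logarithmic gaps and the optimal dependence on the accuracy $\delta$ also remain open.

\appendix
\section{Proofs}

We work at unit tolerance throughout, so $B$ now stands for $B/\epsilon$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{apd:upper}

Let $w(\theta)$ be the vector of residuals on $\mathcal D$, and put
\[
R(\theta)^2=|\theta|^2/\kappa^2+|w(\theta)|^2,\qquad Z=\int e^{-R^2/2}\dd\theta .
\]
The posterior density is $e^{-R^2/2}/Z$. Define $\widehat R$ in the same way from $\widehat P$.

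\begin{lemma}\label{lem:local}
There is a fixed vector $V^\circ$ with $\|V^\circ\|_\infty\le B$ such that $\|V_\theta-V^\circ\|_\infty\le\Lambda R(\theta)$ for all $\theta$. Moreover, $Z\ge e^{-2d}$ and $\int e^{-R^2/16}\dd\theta\le(15\Lambda)^d$.
\end{lemma}
\begin{proof}
On the cube $\|\theta-Q^*\|_\infty\le1/2$, which has unit volume, $\|w\|_\infty\le1$ and $\|\theta\|_\infty\le3\kappa/2$. Hence $R^2\le4d$ there, and $Z\ge e^{-2d}$.

If $\Lambda=\kappa$, take $V^\circ=0$. Both remaining claims follow from $R\ge|\theta|/\kappa$, the integral being at most $(4\sqrt\pi\kappa)^d$.

Otherwise the data are complete and $\Lambda=H<\infty$. Take $V^\circ=V_{Q^*}$. For a policy $\mu$, let $P^\mu$ be its $d\times d$ transition matrix on pairs. The matrix $(I-P^\mu)^{-1}=\sum_{n\ge0}(P^\mu)^n$ is nonnegative, with row sums at most $H$. Let $\mu$ and $\mu^*$ be greedy for $\theta$ and $Q^*$, and put $x=\theta-Q^*$. Since $x=w+P(V_\theta-V_{Q^*})$, we have
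\[
w+P^{\mu^*}x\le x\le w+P^\mu x .
\]
It follows that $\|V_\theta-V^\circ\|_\infty\le\|x\|_\infty\le H\|w\|_\infty\le HR$.

On the region where $\mu$ is greedy, $w=(I-P^\mu)\theta-r$. Every eigenvalue of $(I-P^\mu)^{-1}$ has modulus at most $H$, so this region contributes at most $(4\sqrt\pi H)^d$ to the integral. There are at most $2^d$ policies, and $8\sqrt\pi<15$.
\end{proof}

Put
\[
R_0^2=16\big(d\log(15e^2\Lambda)+\log(2/\delta)\big),\qquad T=B+\Lambda R_0,\qquad v=R_0^2T^2/m .
\]
Then $16d\le R_0^2\le C\ell$, so the hypothesis on $m$, with a suitable constant, gives $v\le\delta^2/100$. Restrict $P$ and $\widehat P$ to the rows in $\mathcal D$, and let $u(\theta)=(\widehat P-P)V_\theta$. The empirical residual vector is $w-u$.

\emph{The region $R\le R_0$.} Fix such a $\theta$, so that $\|V_\theta\|_\infty\le T$, and let $X=\langle w,u\rangle$. The entries of $u$ are independent and centred. Hoeffding's lemma gives $\E e^{2X}\le e^{2v}$ and Jensen's inequality gives $\E e^X\ge1$. Thus $\E(e^X-1)^2\le e^{2v}-1\le4v$. Also $\E|u|^2\le dT^2/m\le v$. The ratio of the two unnormalised densities is $e^{X-|u|^2/2}$, and
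\[
\E\big|e^{X-|u|^2/2}-1\big|\le\E|e^X-1|+\E|u|^2/2\le3\sqrt v .
\]
Therefore
\begin{equation}\label{eq:inner}
\E\int_{R\le R_0}\big|e^{-\widehat R^2/2}-e^{-R^2/2}\big|\dd\theta\le3\sqrt v\,Z .
\end{equation}

\emph{The region $R>R_0$.} Let $\mathcal E$ be the event that $|(\widehat P-P)V^\circ|\le1$ and $\|\widehat P-P\|_F\le1/(4\Lambda\sqrt d)$. The squares of these two quantities have means at most $dB^2/m$ and $d/m$. By Markov's inequality,
\[
\PP(\mathcal E^c)\le(dB^2+16d^2\Lambda^2)/m\le17v .
\]
There are at most $d$ non-goal states, so on $\mathcal E$, Lemma \ref{lem:local} gives $|u|\le1+R/4$ for all $\theta$ simultaneously. For $R>R_0\ge4$, it follows that $\widehat R\ge R-|u|\ge R/2$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:outer}
\int_{R>R_0}\big|e^{-\widehat R^2/2}-e^{-R^2/2}\big|\dd\theta\le\int_{R>R_0}e^{-R^2/8}\dd\theta\le e^{-R_0^2/16}(15\Lambda)^d\le\frac{\delta Z}2 .
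\end{equation}

The total variation distance between the posteriors is at most the $L^1$ distance between their unnormalised densities, divided by $Z$. Equations \ref{eq:inner} and \ref{eq:outer} thus bound its mean by $17v+3\sqrt v+\delta/2\le\delta$. \qed

\subsection{Supporting results for the lower bounds}\label{apd:tools}

\begin{proof}[Proof of Lemma \ref{lem:switch}]
Let $w_1$ and $w_2$ be the two arguments of $\varphi$ in Equation \ref{eq:F}. The map $(a,b)\mapsto(w_1,w_2)$ is a piecewise affine bijection of $\mathbb R^2$. With $y=\alpha+2w_1$, its inverse is $b=\beta+w_2$, $a=\max\{y,(y+b)/2\}$. This inverse has Jacobian $J=1+\mathbf 1\{y>b\}$. For independent standard Gaussians $w_1,w_2$, we therefore have
\[
F=\E\big[Je^{-U}\big],\qquad U=\frac{a^2+b^2}{2\kappa^2},\qquad \E J=f(t).
\]
Since $|a|\le\max\{|y|,|b|\}$, we also have $\E[(1+|w_1|)JU]\le C\omega$. Part (a) follows from $U\ge0$ and Jensen's inequality under the weight $J/f(t)$.

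Differentiating Equation \ref{eq:F} under the integral gives $\partial_\alpha F=\E[w_1Je^{-U}]/2$. The same calculation without the prior factor gives $f'(t)=\E[w_1J]/2$. As $0\le1-e^{-U}\le U$, both $|F-f(t)|$ and $|\partial_\alpha F-f'(t)|$ are at most $C\omega$. For $\omega\le1$, part (a) gives $F\ge1/C$, and (b) follows.

For (c), note that $U\ge\beta^2/(8\kappa^2)$ when $|w_2|\le|\beta|/2$. The complementary event has probability at most $2e^{-\beta^2/8}$, and $J\le2\le2f(t)$.
\end{proof}

The next statement is Lemma 1 of \citet{kaufmann}, with pairs as arms, combined with Pinsker's inequality.

\begin{lemma}\label{lem:kl}
Let $\M$ and $\M'$ differ only in their transition laws $p^S$ and $\tilde p^S$, which are mutually absolutely continuous at each pair. Let $N_{s,a}$ be the number of calls that a sampler makes at $(s,a)$. For any event $A$ determined by its output,
\[
\sum_{s,a}\E_{\M}[N_{s,a}]\,\mathrm{KL}\big(p^S(\cdot|s,a)\,\|\,\tilde p^S(\cdot|s,a)\big)\ge2\big(\PP_{\M}(A)-\PP_{\M'}(A)\big)^2 .
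\]
\end{lemma}

We always bound relative entropy by the $\chi^2$ divergence.

\subsection{Proof of Theorem \ref{thm:lower}}\label{apd:lower}

We use absolute constants chosen in this order: a small $\eta>0$, a large $K$, and a large $\kappa_1$. Put
\[
k=\lfloor(d-8)/4\rfloor,\qquad h=\min\{H,\kappa/\kappa_1\},\qquad\Delta=\min\{B,h\},\qquad\rho=\frac1{h\sqrt k}.
\]
Note that $\Lambda/\kappa_1\le h\le\Lambda$. By taking the constant of the theorem large, we may assume that $h\ge16/\eta$, that $k\ge K^2$, and that $\kappa$ and $k$ are as large as required in terms of $\eta,K,\kappa_1$. Until Step 4, $C$ and $O(\cdot)$ do not depend on these three constants.

\subsubsection{Construction}
For each sign $\varsigma\in\{+,-\}$, there are the following states.
\begin{itemize}
\item The state $y_\varsigma$ has one action, with reward $0$. It moves to the goal with probability $1/h$, and otherwise remains in place.
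\item The state $o_\varsigma$ has one action, with reward $\varsigma B$, which leads to the goal.
\item The state $z_\varsigma$ has two actions. The \emph{good} action has reward $0$ and leads to $y_{-\varsigma}$ or the goal with equal probabilities. The \emph{bad} action has reward $-\Delta$ and leads to $y_\varsigma$ or the goal with equal probabilities.
\item There are $k$ switches with zero rewards and
\begin{align*}
\nu_\go&=\tfrac12\delta_{s^g}+\tfrac18(\delta_{y_+}+\delta_{y_-}+\delta_{o_+}+\delta_{o_-}),\\
\nu_\stay&=\nu_\go+\rho\,(2\delta_{z_\varsigma}-\delta_{y_{-\varsigma}}-\delta_{s^g})+\lambda\chi_\varsigma .
\end{align*}
\end{itemize}
The problem $\M_\pm$ has $\lambda=\pm\lambda_0$, where
\begin{align*}
&\text{Case I } (B\le h\sqrt k): &\chi_\varsigma&=\delta_{y_+}-\delta_{y_-}, &\lambda_0&=K/(hk^{3/2});\\
&\text{Case II } (B>h\sqrt k): &\chi_\varsigma&=\varsigma(\delta_{o_-}-\delta_{o_+}), &\lambda_0&=K/(2Bk).
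\end{align*}
Set $s_0=z_+$. There are $4k+8\le d$ pairs. For large $k$ we have $\rho+\lambda_0\le1/16$, so the transition laws are valid. Each pair leads to the goal with probability at least $1/h$, which gives (i) and $H(\M_\pm)\le H$.

The optimal value is $0$ at $y_\varsigma$ and $\varsigma B$ at $o_\varsigma$. The two action values at $z_\varsigma$ are $0$ and $-\Delta$, and those at a switch have modulus at most $K/k\le1\le B$. Hence $\M_\pm\in\mathfrak M(d,B,H)$, and the good action is optimal by the margin $\Delta$.

Exchanging the signs that label the $y$-states, the $z$-states and the two groups of switches turns $\M_+$ into $\M_-$. For (ii), it therefore suffices to show that in $\M_+$, with posterior probability at least $0.9$, the bad action is greedy at $z_+$ and the good action is greedy at $z_-$.

\subsubsection{Step 1: Integrating out the switches}
Consider $\M_+$. The residuals $\xi\in\mathbb R^8$ of the eight pairs outside the switches are an affine bijective function of the corresponding coordinates of $\theta$. Write $\xi=(\xi_+,\xi_-,\xi')$, where $\xi_\varsigma$ is the residual at $y_\varsigma$. Let $\zeta_\varsigma$, a component of $\xi'$, be the residual at $o_\varsigma$. Then $V_\theta(y_\varsigma)=h\xi_\varsigma$ and $V_\theta(o_\varsigma)=\varsigma B+\zeta_\varsigma$. Put
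\[
x=\frac{\xi_+-\xi_-}{\sqrt k},\qquad u=1+\frac{\zeta_+-\zeta_-}{2B}.
\]
Every switch has $\beta=\big(h(\xi_++\xi_-)+\zeta_++\zeta_-\big)/8$. A switch of sign $\varsigma$ has $\alpha=\beta+t_\varsigma$, where $t_\varsigma=\tau_\varsigma+p_\varsigma$ and
\[
\tau_\varsigma=\rho\big(2V_\theta(z_\varsigma)-V_\theta(y_{-\varsigma})\big),\qquad
p_\varsigma=\begin{cases}Kx/k&\text{in Case I},\\-\varsigma Ku/k&\text{in Case II}.\end{cases}
\]
If $\xi_{\rm good}$ and $\xi_{\rm bad}$ are the residuals at $z_\varsigma$, then $\tau_\varsigma=\max\{2\rho\xi_{\rm good},\ \varsigma x+2\rho(\xi_{\rm bad}-\Delta)\}$. In Case II, $|u-1|\le|\xi'|/(h\sqrt k)$. Using $\Delta\le h$ and $K\le\sqrt k$, we obtain
\begin{equation}\label{eq:t}
|\tau_\varsigma-(\varsigma x)_+|+|p_\varsigma|\le\frac3{\sqrt k}\Big(1+|x|+\frac{|\xi'|}h\Big).
\end{equation}

Let $\pi$ be the posterior law of $\xi$. Relative to the standard Gaussian law on $\mathbb R^8$, its density is proportional to
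\begin{equation}\label{eq:marg}
\Pi(\xi)\,F(\beta+t_+,\beta)^kF(\beta+t_-,\beta)^k,
\end{equation}
where $\Pi\le1$ is the product of the prior factors $e^{-\theta_{s,a}^2/(2\kappa^2)}$ of the eight coordinates. Let $\pi^\flat$ be the law obtained by replacing Equation \ref{eq:marg} with $f(t_+)^kf(t_-)^k$. It corresponds to a flat prior.

\subsubsection{Step 2: The posterior has two modes}
On $[0,\infty)$, let $I(x)=\log f(x)-x^2/4$. Since $I'(0)>0$ and $I''\le-1/2$, it has a unique maximiser $x_*=2\psi(x_*)\in(0,2/5)$, and $I(x)\le I(x_*)-(x-x_*)^2/4$. Define
\[
D^2=k(|x|-x_*)^2+|\xi'|^2,\qquad\G=\{D\le\eta\sqrt k,\ |\beta|\le\eta\kappa\}.
\]
We show that $\pi(\G^c)\le1/20$.

By Equation \ref{eq:t} and $0<\psi<1/5$, the density of $(x,\xi')$ under $\pi^\flat$ is proportional to $e^{L}$, where
\[
\big|L-kI(|x|)+|\xi'|^2/2\big|\le2\sqrt k\,(1+|x|+|\xi'|/h).
\]
Integration over $\{D\le1\}$ gives $\int e^L\ge e^{kI(x_*)-C\sqrt k}$. Also,
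\[
2\sqrt k|\xi'|/h\le|\xi'|^2/4+4k/h^2,\qquad2\sqrt k|x|\le\sqrt k+k(|x|-x_*)^2/8+8,
\]
so that $L\le kI(x_*)-D^2/8+4k/h^2+C\sqrt k$ everywhere. As $h\ge16/\eta$, for large $k$,
\begin{equation}\label{eq:flat}
\pi^\flat(D>\eta\sqrt k)\le\exp\big(-\eta^2k/16+4k/h^2+C\sqrt k\big)\le e^{-\eta^2k/32}.
\end{equation}

We now restore the prior. We have $\mathrm d\pi/\mathrm d\pi^\flat=\Omega/\E^\flat\Omega$, where
\[
\Omega=\Pi\prod_\varsigma\Big(\frac{F(\beta+t_\varsigma,\beta)}{f(t_\varsigma)}\Big)^k\le1 .
\]
The density of $\pi^\flat$ relative to the Gaussian law is at most $4^k$. Thus $\E^\flat e^{|\xi|^2/4}\le16\cdot4^k$, and Jensen's inequality gives $\E^\flat|\xi|^2\le Ck$. By Equation \ref{eq:t}, $\E^\flat t_\varsigma^2\le C$.

The variable $\beta$ depends only on $\xi_++\xi_-$ and $\zeta_++\zeta_-$. The variables $t_\pm$ depend only on the corresponding differences and on the residuals at $z_\pm$. Hence $\beta$ keeps its Gaussian law under $\pi^\flat$, and $\E^\flat\beta^2\le h^2$. Finally, $-\log\Pi\le C(B^2+h^2|\xi|^2)/\kappa^2$ and $B\le\kappa$. Lemma \ref{lem:switch}(a) and Jensen's inequality now give
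\[
\log\E^\flat\Omega\ge-C(1+kh^2/\kappa^2)\ge-C(1+k/\kappa_1^2).
\]
For large $\kappa$, Lemma \ref{lem:switch}(c) shows that $F/f\le e^{-\eta^2/16}$ when $|\beta|>\eta\kappa$, so that $\Omega\le e^{-\eta^2k/8}$ there. Together with Equation \ref{eq:flat}, this yields
\[
\pi(\G^c)\le2\exp\big(C+Ck/\kappa_1^2-\eta^2k/32\big)\le1/20,
\]
once $\kappa_1$, and then $k$, is large enough.

\subsubsection{Step 3: The perturbation selects one mode}
Let $\bar\xi$ be obtained from $\xi$ by exchanging the residuals at $y_+$ and $y_-$, and those at $z_+$ and $z_-$. This map preserves the Gaussian law, $\Pi$, $\beta$, $u$ and $\G$, and it reverses the sign of $x$. In both cases,
\[
\tau_{-\varsigma}(\bar\xi)=\tau_\varsigma(\xi),\qquad p_{-\varsigma}(\bar\xi)=-p_\varsigma(\xi).
\]
The logarithm of the ratio of the posterior densities at $\xi$ and $\bar\xi$ is therefore
\begin{equation}\label{eq:ratio}
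k\sum_\varsigma\int_{-p_\varsigma}^{p_\varsigma}\partial_\alpha\log F(\beta+\tau_\varsigma+s,\beta)\dd s .
\end{equation}
Let $\xi\in\G$ with $x>0$. By Equation \ref{eq:t}, throughout the integrals we have $\tau_++s=x_*+O(\eta)$ and $\tau_-+s=O(\eta)$, and also $\omega=O(\eta^2)$. By Lemma \ref{lem:switch}(b), the quantity in Equation \ref{eq:ratio} equals
\[
2K\big[x_*(\psi(0)+\psi(x_*))+O(\eta)\big]\quad\text{or}\quad2K\big[\psi(0)-\psi(x_*)+O(\eta)\big]
\]
in Case I or Case II respectively. Both leading terms are positive absolute constants, since $\psi$ is strictly decreasing on $[0,\infty)$. Choose $\eta$ small, and then $K$ large, so that both expressions are at least $\log20$. Then $\pi(\G\cap\{x<0\})\le1/20$, and so $\pi(\G\cap\{x>0\})\ge0.9$.

On this event, the bad coordinate of $\theta$ at $z_\varsigma$ minus the good one is
\[
\varsigma h\sqrt k\,x/2-\Delta+\xi_{\rm bad}-\xi_{\rm good}.
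\]
This has sign $\varsigma$, because $h\sqrt k(x_*-\eta)/2>h+2\eta\sqrt k$ for small $\eta$ and large $k$. This proves (ii).

\subsubsection{Step 4: Counting calls}
An accurate sampler returns the good action with probability at least $0.65$ on $\M_-$ and at most $0.35$ on $\M_+$. The problems differ only at the stay actions. There, two transition probabilities, each at least $1/32$, differ by $\lambda_0$. The relative entropy of one call is thus at most $64\lambda_0^2$ in either direction. By Lemma \ref{lem:kl}, the cost on either problem is at least
\[
\frac{0.18}{64\lambda_0^2}\ge\frac1C\max\{h^2k^3,B^2k^2\}.
\]
Since $h\ge\Lambda/\kappa_1$ and $k\ge d/5$, this proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:improper}}\label{apd:improper}

At unit tolerance, the rewards $-1$ and $-2$ become $-c$ and $-2c$, where $c=1/\epsilon$. Let $\psi_0=\frac12\min_{|t|\le2}\psi(t)$, let $q$ be a small absolute constant, and put $K=1200/(q\psi_0)$. Until Step 4, $C$ does not depend on $q$. Define
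\[
k=\lfloor d/6\rfloor,\qquad p=\frac q{\sqrt k},\qquad\rho=\frac1{q\kappa\sqrt k},\qquad\lambda=\frac{K\log k}{\kappa k}.
\]
By the hypotheses on $\sigma$ and $d$, we may assume that $k$ is large in terms of $q$ and that
\begin{equation}\label{eq:small}
1\le c\le q^2\kappa,\qquad c^2\le qk .
\end{equation}
In particular, $\rho\le\rho c\le p$.

\subsubsection{Construction}
The problem $\M_0$ has the following states.
\begin{itemize}
\item Each of $y_1,\dots,y_k$ has two actions with reward $-c$. One remains in place and the other leads to the goal. These are copies of Example 1 of \citet{ho}.
\item Each of $z$ and $z'$ has actions $1,\dots,k$ with reward $-c$. Action $j$ leads to $y_j$ with probability $q$, and otherwise to the goal.
\item There are $k$ switches with $r_\stay=-c$, $r_\go=-2c$ and
\[
\nu_\stay=(p+\rho)\delta_z+(1-p-\rho)\delta_{s^g},\qquad\nu_\go=p\delta_{z'}+(1-p)\delta_{s^g}.
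\]
\end{itemize}
For $1\le i\le k$, the problem $\M_i$ is the same, except that $q$ is replaced by $q+\lambda$ at the pair $(z,i)$. Set $s_0=z$.

There are $6k\le d$ pairs. A policy is improper exactly when it remains at some $y_j$, where its value is then $-\infty$. So Assumption \ref{ass} holds. A proper policy spends at most two expected steps at a switch, one at $z$ or $z'$, and one at some $y_j$. The optimal action values lie in $[-2c,0]$ outside the switches and in $[-4c,0]$ at them. Hence the problems belong to the stated class and satisfy (i).

We will show that in $\M_i$, action $i$ is greedy at $z$ with posterior probability at least $1-2/k$, although it is the only suboptimal action there.

\subsubsection{Step 1: A product reference law}

\begin{lemma}\label{lem:hub}
Let $1\le c\le\kappa$, let $(a,b)$ have density proportional to
\[
\varphi(a-\max\{a,b\}+c)\,\varphi(b+c)\,e^{-(a^2+b^2)/(2\kappa^2)},
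\]
and let $v=\max\{a,b\}$. For $x\ge1$,
\[
\PP(|v|>x\kappa)\le Ce^{-(x-1)^2/2},\qquad\PP(x\le v/\kappa\le x+1)\ge C^{-1}e^{-c^2/2-(x+1)^2/2}.
\]
\end{lemma}
\begin{proof}
We estimate masses under the displayed unnormalised density. On $\{a\le b\}$ we have $v=b$. This region has mass at most $1$. It has mass at least $1/C$, as is seen by restricting to $|b+c|\le1$ and $-1\le a-b+c\le0$. Its part with $|b|>x\kappa$ has mass at most $2e^{-(x-1)^2/2}$, since $|b+c|>x-1$ there.

On $\{a>b\}$ we have $v=a$, and the first factor is the constant $\varphi(c)$. Put $A=\kappa\varphi(c)$. For every $x\ge0$, the part with $|a|>x\kappa$ has mass at most $CAe^{-x^2/2}$. The part with $x\le a/\kappa\le x+1$ has mass at least $Ae^{-(x+1)^2/2}/C$, by restricting to $-1\le b+c\le0$.

The total mass is therefore within a constant factor of $1+A$. Both claims follow, since $A/(1+A)\ge\varphi(c)/2$.
\end{proof}

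Under a reference law $\PP$, let the coordinates of $\theta$ at $y_1,\dots,y_k$ be independent copies of $(a,b)$, and write $v_j=V_\theta(y_j)$. Let $\xi_j,\xi'_j$, $1\le j\le k$, be further independent standard Gaussians, and put $Y_j=qv_j-c+\xi_j$. In $\M_i$, for $0\le i\le k$, we use $\xi_j$ and $\xi'_j$ as the residuals at $z$ and $z'$. That is,
\[
\theta_{z,j}=Y_j+\lambda v_j\mathbf 1\{j=i\},\qquad\theta_{z',j}=qv_j-c+\xi'_j .
\]
This change of variables has unit Jacobian. After integrating out the switches, the posterior of $\M_i$ has density relative to $\PP$ proportional to
\[
W_i=\Pi_i\,F(\alpha_i,\beta)^k,\qquad\Pi_i=\exp\Big(-\frac1{2\kappa^2}\sum_j(\theta_{z,j}^2+\theta_{z',j}^2)\Big),
\]
where $\alpha_i=-2c+(p+\rho)V_\theta(z)$ and $\beta=-2c+pV_\theta(z')$.

\subsubsection{Step 2: Some value is very large}
Define $X=\max_jv_j/(\kappa\sqrt k)$ and
\[
\mathcal K=\big\{|v_j|/\kappa,\ |\xi_j|,\ |\xi'_j|\le\sqrt k\ \text{ for all }j\big\},\qquad\G=\mathcal K\cap\{X\ge1/200\}.
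\]
Let $Z=\E[W_0;\G]$. We claim that
\begin{equation}\label{eq:bad}
\E[W_i;\G^c]\le Z\qquad\text{for }0\le i\le k .
\end{equation}

On $\mathcal K$ we have $\lambda|v_j|\le K\log k/\sqrt k\le1$. Thus $V_\theta(z)$ and $V_\theta(z')$ are both within $\sqrt k+1$ of $q\kappa\sqrt kX-c$. Since $\alpha_i-\beta=p(V_\theta(z)-V_\theta(z'))+\rho V_\theta(z)$, Equation \ref{eq:small} gives, on $\mathcal K$ and for every $i$,
\begin{equation}\label{eq:K}
|\alpha_i-\beta-X|\le4q,\qquad|\theta_{z,j}|,|\theta_{z',j}|\le2q\kappa\sqrt k,\qquad|\alpha_i|,|\beta|\le6q^2\kappa .
\end{equation}
In particular, $\omega\le Cq^4$ in Lemma \ref{lem:switch}.

By Lemma \ref{lem:hub}, $\PP(\mathcal K^c)\le Cke^{-(\sqrt k-1)^2/2}$. As $W_i\le2^k$ and $2e^{-1/2}<3/2$, we get $\E[W_i;\mathcal K^c]\le(3/2)^k$ for large $k$. On $\mathcal K\setminus\G$, the bound $\psi<1/5$ gives $W_i\le f(1/200+4q)^k\le(3/2)^ke^{k/800}$ for small $q$. Hence
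\begin{equation}\label{eq:badmass}
\E[W_i;\G^c]\le2\,(3/2)^ke^{k/800}.
\end{equation}

To bound $Z$ from below, let $\mathcal B=\{\sqrt k/10\le v_1/\kappa\le\sqrt k/10+1\}$. Lemma \ref{lem:hub} and $c^2\le qk$ give
\[
\PP(\mathcal B)\ge\exp\big(-k/200-qk/2-C\sqrt k\big).
\]
Conditioning on $\mathcal B$ does not change the law of $v_2,\dots,v_k$ or of the $\xi_j,\xi'_j$. Therefore $\PP(\mathcal K|\mathcal B)\ge3/4$ and $\E[\sum_jv_j^2|\mathcal B]\le C\kappa^2k$. With Equation \ref{eq:small}, the latter implies $\E[-\log\Pi_0|\mathcal B]\le Cq^2k$. By Markov's inequality, with conditional probability at least $1/2$, both $\mathcal K$ and $\Pi_0\ge e^{-Cq^2k}$ hold. In that case $X\ge1/10$, so $\G$ holds. Moreover, as $\psi>1/10$ on $[0,1/10]$,
\[
F(\alpha_0,\beta)\ge f(1/10-4q)e^{-Cq^4}\ge(3/2)e^{1/100-Cq}.
\]
For small $q$ and large $k$, we conclude that
\[
Z\ge(3/2)^k\exp\big(k/200-Cqk-C\sqrt k\big)\ge(3/2)^ke^{k/400}.
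\]
Comparison with Equation \ref{eq:badmass} proves Equation \ref{eq:bad}.

\subsubsection{Step 3: The perturbed action is selected}
Fix $i\ge1$ and work on $\G$. Let $j^*$ be the almost surely unique maximiser of $Y_j$. Then
\[
v_{j^*}\ge\max_jv_j-2\sqrt k/q\ge\kappa\sqrt k/400,
\]
because $2/(q\kappa)\le2q\le1/400$. By Equation \ref{eq:K}, for small $q$,
\begin{equation}\label{eq:Pi}
\Big|\log\frac{\Pi_i}{\Pi_0}\Big|\le\frac{2q\kappa\sqrt k\,\lambda|v_i|}{\kappa^2}\le\frac{2qK\log k}\kappa\le\frac{2400q^2}{\psi_0}\log k\le\frac12\log k .
\end{equation}
Let $\mathcal I$ be the event that action $i$ is greedy at $z$ in $\M_i$.

Suppose $j^*=i$. Then $v_i>0$, so $\mathcal I$ holds, and
\[
\alpha_i-\alpha_0=(p+\rho)\lambda v_i\ge\frac{qK\log k}{400k}=\frac{3\log k}{\psi_0k}.
\]
By Equation \ref{eq:K} and Lemma \ref{lem:switch}(b), $\partial_\alpha\log F\ge\psi_0$ between $\alpha_0$ and $\alpha_i$ when $q$ is small. With Equation \ref{eq:Pi}, this gives $W_i\ge k^{5/2}W_0$.

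Suppose instead that $\mathcal I$ fails. Then $j^*\ne i$, and $V_\theta(z)=Y_{j^*}$ in both $\M_0$ and $\M_i$. Thus $\alpha_i=\alpha_0$ and $W_i\le k^{1/2}W_0$.

The law $\PP$, the weight $W_0$ and the event $\G$ are invariant under permutations of the indices $j$. Hence $\E[W_0;\G\cap\{j^*=i\}]=Z/k$. Using Equation \ref{eq:bad} for the contribution of $\G^c$, we obtain
\[
\E[W_i;\mathcal I]\ge k^{3/2}Z,\qquad\E[W_i;\mathcal I^c]\le(k^{1/2}+1)Z .
\]
The posterior probability of $\mathcal I$ in $\M_i$ is therefore at least $1-2/k$.

\subsubsection{Step 4: Counting calls}
Let a sampler be accurate on $\M_0,\dots,\M_k$, with finite cost $N$ on $\M_0$. Under $\M_0$, fewer than $k/3$ indices $i$ have $\E_{\M_0}[N_{z,i}]>3N/k$, and fewer than $k/3$ are returned with probability above $3/k$. Choose $i$ with neither property. Under $\M_i$, the sampler returns $i$ with probability at least $3/4-2/k$.

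The two problems differ only at $(z,i)$, where the relative entropy of one call is at most $\lambda^2/((q+\lambda)(1-q-\lambda))\le2\lambda^2/q$. Lemma \ref{lem:kl} gives
\[
\frac{3N}k\cdot\frac{2\lambda^2}q\ge2\Big(\frac34-\frac5k\Big)^2\ge1 .
\]
Hence $N\ge q\kappa^2k^3/(6K^2\log^2k)$. Since $q$ and $K$ are absolute constants, $k=\lfloor d/6\rfloor$ and $\kappa=\sigma/\epsilon$, this proves (ii). \qed

\end{document}
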